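# Line-up Components: What Spectral Contrastive Learning Extracts from Diffuse Augmentation Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentation Component Analysis (ACA) and spectral contrastive learning embed samples according to how their augmentation distributions overlap. On a finite dataset, however, a view often identifies its source, and known convergence guarantees for universal encoders then do not apply. We determine the embedding that the exact minimizer of the unnormalized loss assigns to $N$ independent samples. It is close to the population embedding of a different augmentation, in which each view comes with a *line-up* of $N$ candidate sources. We assume that no single pair of samples dominates the overlap and that the line-up operator has a sufficient relative spectral gap. The error bound involves no dimension, mutual information or encoder complexity, and the total overlap may be arbitrarily small. For a constant relative gap, the overlap condition is optimal up to a factor of order $\log^2N$.

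We then solve a model with finitely many contents and a high-dimensional nuisance under Gaussian noise. As $\log N$ grows from a quarter of the mutual information to all of it, the similarity used by ACA changes from the Hellinger overlap to the population $\chi^2$ kernel. In one example, the learned feature is asymptotically independent of the feature that population theory predicts.

## 1 Introduction

Contrastive learning obtains its supervision from data augmentation. A leading explanation of its success is that similar samples produce some of the same views (HaoChen et al., 2021; Wang et al., 2022). Han et al. (2023) turn this explanation into a method. Their ACA describes each of $N$ samples by its augmentation distribution and performs PCA on these descriptions through a contrastive loss. They prove that the embedding preserves a weighted $\chi^2$ distance, up to twice the square of the first discarded singular value.

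This picture is incomplete when overlaps are small, as Saunshi et al. (2022) argue they are in practice. If views nearly always identify their sources, every singular value is close to one, and the error term is as large as the distances it should control. Nor is the dataset known to approximate the population. The bound of Zhai et al. (2024), which assumes nothing about the encoder class, is nontrivial only for $N>e^{2I}$, where $I$ is the mutual information between a sample and its view.

Small overlaps still determine the principal components. We ask whether these components converge to anything, and which similarity they express.

Our answer is that a finite dataset acts as side information. A view needs to be attributed to one of only $N$ samples. We therefore define a population augmentation that releases the view together with its source hidden among $N-1$ fresh decoys. This construction redraws the decoys for every view, whereas ACA reuses one dataset. We prove that the difference is negligible when the overlap is spread over many pairs.

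The contributions are as follows.

- For any data law and any discrete or continuous augmentation with diffuse overlaps and a sufficient gap, exact ACA is close to the line-up embedding (Theorem 4.4). Only ratios of overlap probabilities enter the conditions and the bound.
- Under diffuse overlaps and an eigenvalue lower bound, we obtain a linear separability guarantee on the dataset (Corollary 4.5). We also show that the overlap condition is nearly optimal (Proposition 4.6).
- In a Gaussian nuisance model, we compute the limit in three regimes of $N$ (Theorem 5.1). Han et al. use a $\chi^2$ distance in their theory and substitute the Hellinger distance in their measurements for practical reasons. In this model, the Hellinger overlap is what ACA uses when data are scarce.

## 2 Related Work

**Spectral theories of contrastive learning.** HaoChen et al. (2021), Johnson et al. (2023) and Han et al. (2023) identify optimal encoders with eigenfunctions of an augmentation operator. The finite-sample bounds of HaoChen et al. depend on the encoder class. Zhai et al. (2024) replace this dependence by a term proportional to $\kappa^2/\sqrt N$, where the augmentation complexity satisfies $\kappa^2\ge e^I$. Oberman (2026) treats the large-sample limit for a fixed augmentation kernel. These convergence results all target the population operator, which Section 5 shows can be the wrong target. Saunshi et al. (2022) prove that exactly disjoint augmentations admit uninformative minimizers. We allow overlaps that are positive but arbitrarily small.

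**Sampled kernel matrices.** Classical results concern entries that depend on two samples (Koltchinskii & Giné, 2000; Rosasco et al., 2010). Each entry of the ACA matrix depends on the whole dataset, through a denominator that need not concentrate. We handle this with a variant of Pisier's inequality, proved by the interpolation method of Ivanisvili et al. (2020). We also use the decoupling approach to random submatrices (Rudelson & Vershynin, 2007).

**Line-ups and tempering.** Choosing the source from a line-up is the task behind InfoNCE (van den Oord et al., 2018). It is also one step of iterated sampling importance resampling (Andrieu et al., 2018), so our operator is a known Monte Carlo kernel. Tempered likelihoods and the rates $I/4$ and $I$ are familiar from random coding (Gallager, 1968). Our Gaussian calculation uses the random energy model (Derrida, 1981), which Biroli & Mézard (2024) apply to density estimation. To our knowledge, the convergence of empirical augmentation components to those of these operators is new.

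## 3 Notations

Natural data have law $\mu$. An augmentation is a Markov kernel $p(\cdot\mid\bar x)$ between standard Borel spaces. We take $\mu$ atomless, which can be arranged by attaching a uniform tag that the augmentation ignores.

The dataset $\bar x_1,\dots,\bar x_N$ is i.i.d., with $N\ge3$, and the embedding dimension is $k<N$. Let $p_i$ be the density of $p(\cdot\mid\bar x_i)$ with respect to any measure dominating these $N$ laws. Put $S=\sum_ip_i$, $\ell=\log N$ and $0/0=0$. The letters $C,c$ denote positive absolute constants unless stated otherwise.

The Gram matrix of the normalized augmentation features is

$$\hat T_{ij}=\int\frac{p_ip_j}{S}.$$

It is positive semidefinite and stochastic. Let $W$ be its off-diagonal part, $d_i=\sum_jW_{ij}$, and $\hat L=\mathrm{Id}-\hat T=\operatorname{diag}(d)-W$. The eigenvalues of $\hat L$ are $\hat\lambda_1\le\hat\lambda_2\le\cdots$.

ACA minimizes

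$$-2\,\mathbb E\,f(x)^\top f(x^+)+N\,\mathbb E\,\big(f(x)^\top f(x^-)\big)^2$$

over all square-integrable encoders into $\mathbb R^k$. Here $x,x^+$ are views of one uniformly chosen dataset element, and $x^-$ is a view of an independently chosen one. Up to rescaling, this is the spectral contrastive loss. The natural samples are embedded by $g_i=\sqrt N\,\mathbb E_{x\sim p_i}f(x)$. By Han et al. (2023, Section 4.3),

$$g_i^\top\ \text{ is row } i \text{ of }\ \sqrt N\,\hat TU, \tag{1}$$

where the orthonormal columns of $U$ span a top-$k$ eigenspace of $\hat T$. Their Eckart–Young argument also covers continuous views, since the feature operator has finite rank. We call any measurable choice in (1) an *exact ACA embedding*.

The population operator is $T\phi(\bar x)=\mathbb E[\,\mathbb E[\phi(\bar x)\mid x]\mid\bar x\,]$, and $L_\infty=\mathrm{Id}-T$.

## 4 Learning via Line-ups

### 4.1 The Line-up Augmentation

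A *line-up view of size $n$* of $\bar x$ consists of a view $x\sim p(\cdot\mid\bar x)$ and a shuffled list containing $\bar x$ and $n-1$ independent draws from $\mu$. Computing $W$ on a dataset of size $n$, define

$$w_n(\bar x,\bar x')=\mathbb E[W_{12}\mid\bar x_1=\bar x,\ \bar x_2=\bar x'],\qquad D_n(\bar x)=(n-1)\int w_n(\bar x,\cdot)\,d\mu,$$

$$L_n\phi(\bar x)=(n-1)\int w_n(\bar x,\bar x')\big(\phi(\bar x)-\phi(\bar x')\big)\,d\mu(\bar x').$$

Thus $D_n(\bar x)$ is the probability that posterior sampling attributes a view of $\bar x$ to a decoy.

**Lemma 4.1 (Line-up operator).** *The population operator of the line-up augmentation is $\mathrm{Id}-L_n$, and $0\preceq L_n\preceq L_\infty$. Moreover, $w_n$ is nonincreasing in $n$ and $D_n$ is nondecreasing in $n$.*

The proof is in Appendix A. Let $\lambda_1\le\lambda_2\le\cdots$ be the min–max values of $L_N$ on $L^2(\mu)$, and put

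$$\rho=\operatorname{ess\,sup}D_N,\qquad\gamma=\lambda_{k+1}-\lambda_k.$$

We suppose $\rho>0$. Since $L_N$ is a compact perturbation of multiplication by $D_N$, every $\lambda_j$ is at most $\operatorname{ess\,inf}D_N$. If $\gamma>0$, then $\lambda_1,\dots,\lambda_k$ are eigenvalues with orthonormal eigenfunctions $\phi_1,\dots,\phi_k$. The counterpart of (1) is the *line-up embedding*

$$\Psi_N(\bar x)=\big((1-\lambda_a)\phi_a(\bar x)\big)_{a\le k}.$$

### 4.2 Convergence under Diffuse Overlaps

The number $\rho$ measures confusion with some other sample. We compare it with confusion with one given sample.

**Assumption 4.2 (Pairwise overlap level $\omega$).** *For some $\omega>0$ and almost every $\bar x$,*

$$\mathbb E\big[W_{12}^2\,\mathbf 1\{W_{12}>\omega\}\mid\bar x_1=\bar x\big]\le\omega^2N^{-20}.$$

Since $W_{12}\le\int\min(p_1,p_2)$, it suffices to check this for the ordinary overlap of two augmentation distributions. The overlaps are *diffuse* when

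$$\eta=\frac{\omega\log^3N}{\rho}$$

is small. Our first theorem says that diffuse overlaps create no spurious leading components.

**Theorem 4.3 (No spurious components).** *Under Assumption 4.2, with probability at least $1-N^{-3}$,*

$$\hat\lambda_{k+1}\ge\lambda_{k+1}-C\rho\,\eta^{1/5}.$$

The proof is in Appendix B. The main theorem identifies the components themselves.

**Theorem 4.4 (ACA learns the line-up embedding).** *There is an absolute constant $C$ such that, under Assumption 4.2 and the condition $\gamma\ge C\rho\,\eta^{1/5}$, every exact ACA embedding satisfies*

$$\mathbb E\min_{Q\in O(k)}\frac1N\sum_{i=1}^N\big|Qg_i-\Psi_N(\bar x_i)\big|^2\le C\,\frac{k\,\omega\rho}{\gamma^2}.$$

The proof is in Appendix C. The condition and the bound are unchanged when $\omega,\rho,\gamma$ are multiplied by a common factor. When $\gamma$ is comparable to $\rho$, it suffices that $\rho/\omega$ exceed a multiple of $\log^3N$, and the error is $O(k\omega/\rho)$. The relevant sample size is therefore $\rho/\omega$, the effective number of samples with which one sample overlaps.

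### 4.3 Linear Probes and Sharpness

For a labeling $y(\bar x)$ with finitely many classes, let

$$\alpha_N=(N-1)\,\mathbb E\big[W_{12}\mathbf 1\{y(\bar x_1)\ne y(\bar x_2)\}\big].$$

This is the probability that a line-up view is attributed to the wrong class.

**Corollary 4.5 (Linear separability).** *Under Assumption 4.2, if $\lambda_{k+1}\ge C\rho\,\eta^{1/5}$, the best linear classifier on $(g_i)$ misclassifies an expected fraction at most $4\alpha_N/\lambda_{k+1}+N^{-3}$ of the dataset.*

This is a finite-dataset form of the guarantee of HaoChen et al. (2021), with no encoder complexity term. Next we show that $\log^3N$ cannot be replaced by any function that is $o(\log N)$.

**Proposition 4.6 (Diffuseness is needed).** *For all large $N$, there is a model satisfying Assumption 4.2 with $k=2$, $\gamma\ge\rho/8$ and $\omega\le C\rho/\log N$, in which, with probability $1-o(1)$, some exact ACA embedding vanishes on all but two samples.*

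The first coordinate of $\Psi_N$ in this model is the constant one, so the error of that embedding is at least $1-2/N$. Both proofs are in Appendix D.

## 5 A Pilot Study with Gaussian Noise

We now compute the line-up embedding in a model where it differs from the population embedding.

A natural sample is $\bar x=(z,u)$. The *content* $z$ has a fixed positive law $\pi$ on a finite set. The independent *nuisance* $u$ is uniform on the unit sphere of $\mathbb R^m$. A view is $(y,\beta u+\xi)$, where $y$ has an arbitrary fixed density $V_z$ and $\xi$ is independent standard Gaussian noise. We consider

$$\beta\to\infty,\qquad m\ge\beta^9,\qquad N\ge\beta^2,\qquad\frac{\sqrt{2\log N}}{\beta}\to\sigma\in[0,\infty)\setminus\{\tfrac12,1\}. \tag{2}$$

Here $I=\beta^2/2+O(1)$, so $\sigma^2=\lim(\log N)/I$. For $s\in[\frac12,1]$, define the *tempered overlap*

$$\mathsf K_s(z,z')=\int(V_zV_{z'})^s\,Z_s^{1/s-2}\,dy,\qquad Z_s=\sum_{z''}\pi_{z''}V_{z''}^s.$$

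At $s=1$ this is the $\chi^2$ kernel underlying ACA. At $s=\frac12$ it is the Hellinger overlap $\int\sqrt{V_zV_{z'}}$. Put

$$\mathsf D_s(z)=\sum_{z'}\pi_{z'}\mathsf K_s(z,z'),\qquad\mathsf L_s\varphi(z)=\sum_{z'}\pi_{z'}\mathsf K_s(z,z')\big(\varphi(z)-\varphi(z')\big).$$

Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $\mathsf L_s$ on $L^2(\pi)$, continued by $+\infty$, with orthonormal eigenfunctions $\varphi_a$.

**Theorem 5.1 (From Hellinger to $\chi^2$).** *Assume (2) and set $s=\min\{1,\max\{\frac12,\sigma\}\}$. Fix $k$ with $\nu_k<\min\{\nu_{k+1},\min_z\mathsf D_s(z)\}$. Then every exact ACA embedding satisfies*

$$\mathbb E\min_{Q\in O(k)}\frac1N\sum_i|Qg_i-\Psi(z_i)|^2\to0,\qquad
\Psi=\begin{cases}(\varphi_a)_{a\le k},&\sigma<1,\\ ((1-\nu_a)\varphi_a)_{a\le k},&\sigma>1.\end{cases}$$

*If $\sigma<1$, then also $\rho\le e^{-c_\sigma\beta^2}$ for some $c_\sigma>0$ and all large $\beta$.*

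The proof is in Appendix E. ACA can thus discard the nuisance even though the nuisance identifies the source of almost every view, and it can do so with fewer samples than dimensions. Which content it retains depends on $N$.

**Corollary 5.2 (Population theory can predict the wrong feature).** *Let $z=(a,b)$ be uniform on $\{\pm1\}^2$. Let the augmentation erase $a$ with probability $\frac12$ and independently flip $b$ with probability $\frac1{10}$. Assume (2) with $\sigma<\frac12$, and take $k=2$. Up to orthogonal transformations, exact ACA converges to $(1,a)$, whereas the population embedding converges to $(1,0.64\,b)$.*

The regime in this corollary includes $N\approx\beta^2$ and $N\approx e^{\theta I}$ for every $0<\theta<\frac14$.

## 6 Conclusion

Under diffuse overlaps and a sufficient relative gap, ACA on $N$ samples performs population PCA for the line-up augmentation. In the Gaussian model, the line-up tempers the likelihoods, and this can change the learned features.

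The results concern exact minimizers of the unnormalized loss, with exact expectations over views, evaluated on the dataset. When $\rho$ is small, informative and uninformative embeddings have nearly equal loss. We therefore do not claim that practical training finds these minimizers, or that inductive bias is unimportant. Extending the theorem to unit-norm encoders and to InfoNCE remains open.

## References

- Andrieu, Lee, Vihola (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*.
- Biroli, Mézard (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.
- Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*.
- Gallager (1968). *Information Theory and Reliable Communication*. Wiley.
- Han, Ye, Zhan (2023). Augmentation component analysis: modeling similarity via the augmentation overlaps. *ICLR*. arXiv:2206.00471.
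- HaoChen, Wei, Gaidon, Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Ivanisvili, van Handel, Volberg (2020). Rademacher type and Enflo type coincide. *Annals of Mathematics*.
- Johnson, El Hanchi, Maddison (2023). Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*.
- Koltchinskii, Giné (2000). Random matrix approximation of spectra of integral operators. *Bernoulli*.
- Oberman (2026). Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513.
- Oliveira (2010). Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821.
- van den Oord, Li, Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Rosasco, Belkin, De Vito (2010). On learning with integral operators. *JMLR*.
- Rudelson, Vershynin (2007). Sampling from large matrices. *Journal of the ACM*.
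- Saunshi et al. (2022). Understanding contrastive learning requires incorporating inductive biases. *ICML*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Wang, Zhang, Wang, Yang, Lin (2022). Chaos is a ladder. *ICLR*.
- Zhai, Liu, Risteski, Kolter, Ravikumar (2024). Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*.

## A Tools and Proof of Lemma 4.1

Besides the scalar Bernstein inequality, we use four standard facts.

- **Schur test.** A nonnegative symmetric matrix or kernel has operator norm at most its largest row sum or row integral.
- **Efron–Stein.** If $F$ is a vector-valued function of independent variables and $F_l$ does not depend on the $l$-th one, then $\mathbb E|F-\mathbb EF|^2\le\sum_l\mathbb E|F-F_l|^2$.
- **Matrix Hoeffding** (Tropp, 2012, Theorem 1.3). Let $Y_l$ be independent centered symmetric matrices of size at most $N$, with $Y_l^2\preceq A_l^2$ for fixed symmetric $A_l$. Then $\mathbb P(\|\sum Y_l\|\ge t)\le2N\exp(-t^2/(8\|\sum A_l^2\|))$.
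- **Rank-one sums** (Oliveira, 2010, Lemma 1, rescaled). Take at most $N$ i.i.d. vectors in a separable Hilbert space, with $|Y_i|^2\le R$ and $N\|\mathbb EY_1\otimes Y_1\|\le b$. With probability at least $1-N^{-10}$,

$$\Big\|\sum_iY_i\otimes Y_i\Big\|\le b+C\sqrt{bR\ell}+CR\ell. \tag{3}$$

*Proof of Lemma 4.1.* A line-up view can be generated by drawing an i.i.d. list, choosing a uniform index, and augmenting that element. The posterior of the index is $p_j/S$, which gives the operator $\mathrm{Id}-L_n$. Consequently,

$$\langle\phi,L_n\phi\rangle=\mathbb E\operatorname{Var}(\phi(\bar x)\mid x,\text{list})\le\mathbb E\operatorname{Var}(\phi(\bar x)\mid x)=\langle\phi,L_\infty\phi\rangle.$$

Adding a sample increases $S$. It therefore decreases $W_{12}$ and increases $d_1=1-\int p_1^2/S$. ∎

## B Proof of Theorem 4.3

Since $\lambda_{k+1}\le\rho$, we may assume that $\eta$ is below a small absolute constant. Then $\omega\le\rho$. Assumption 4.2 gives $\rho\le2N\omega$, so $N\ge1/(2\eta)$ is large. For $M=\max_{i,j}W_{ij}$, it also gives

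$$\mathbb E[M^2;M>\omega]\le\omega^2N^{-18},\qquad\mathbb E[M;M>\omega]\le\omega N^{-18}. \tag{4}$$

Put $K_N=(N-1)w_N$ and $K^\circ=(N-1)\min(w_N,2\omega)$, and identify kernels with their operators on $L^2(\mu)$. By Jensen's inequality, for almost every $\bar x$,

$$\int(K_N-K^\circ)(\bar x,\cdot)\,d\mu\le\omega N^{-19}. \tag{5}$$

For a kernel $K$, let $\hat K$ be the matrix with zero diagonal and off-diagonal entries $K(\bar x_i,\bar x_j)/N$. Let $\hat D=\operatorname{diag}(D_N(\bar x_i))$.

### B.1 Concentration from deletions

**Lemma B.1.** *Let $F$ be a bounded symmetric matrix of size at most $N$, depending on at most $N$ independent variables $X=(X_l)$. Let $F_l$ be bounded symmetric matrix functions not depending on $X_l$, and put $\mathcal V=\|\sum_l(F-F_l)^2\|^{1/2}$. For every $v>0$,*

$$\mathbb P\big(\|F-\mathbb EF\|>Cv\ell^{3/2}\big)\le N^{-10}+\frac{2N}{v}\,\mathbb E[\mathcal V;\mathcal V>v].$$

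*Proof.* Take an independent copy $X'$ and independent Bernoulli$(t)$ variables $\xi_l$. Let $X^\xi_l$ equal $X_l$ if $\xi_l=1$ and $X_l'$ otherwise. Then $X^\xi$ has the law of $X$ and is independent of $\xi$.

Set $\zeta_l=(\xi_l-t)/(t(1-t))$. The derivative of $\mathbb E_\xi F(X^\xi)$ in $t$ is $\sum_l\mathbb E_\xi\zeta_lF(X^\xi)$, and $\mathbb E_\xi\zeta_lF_l(X^\xi)=0$. Hence

$$F(X)-\mathbb EF=\int_0^1\mathbb E[Z_t\mid X]\,dt,\qquad Z_t=\sum_l\zeta_l\,(F-F_l)(X^\xi).$$

Let $h(t)=C'v\sqrt\ell/(t(1-t))$ on $[N^{-12},1-N^{-12}]$, and $h=0$ elsewhere. By convexity,

$$\mathbb E\Big(\|F-\mathbb EF\|-\int_0^1h\Big)_+\le\int_0^1\mathbb E\big(\|Z_t\|-h(t)\big)_+dt.$$

Condition on $X^\xi$. Since $\mathbb E|\zeta_l|=2$, the conditional mean of $\|Z_t\|$ is at most $2N\mathcal V(X^\xi)$. We split the right side into three parts.

- The event $\mathcal V>v$ contributes at most $2N\mathbb E[\mathcal V;\mathcal V>v]$.
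- On $\mathcal V\le v$, the two end intervals contribute at most $4vN^{-11}$.
- On $\mathcal V\le v$ and the middle interval, $\|Z_t\|\le2N^{13}v$. Matrix Hoeffding bounds the probability of $\|Z_t\|>h(t)$ by $2N^{1-C'^2/8}$. For large $C'$, this part contributes at most $vN^{-11}$.

Since $\int h\le Cv\ell^{3/2}$, Markov's inequality at level $v$ finishes the proof. ∎

### B.2 Reduction to a pairwise kernel

**Lemma B.2.** *There is a deterministic symmetric kernel $0\le K\le2N\omega$, with row integrals at most $2\rho$, such that*

$$\|L_N-(D_N-K)\|\le C\rho\eta^{1/4},\qquad\|\hat L-(\hat D-\hat K)\|\le C\rho\eta^{1/4}.$$

*The second bound holds with probability at least $1-N^{-4}$.*

*Proof.* **Degrees.** Deleting a sample $l\ne i$ decreases $d_i$ by

$$\int\frac{p_i^2p_l}{S(S-p_l)}\le W_{il}.$$

Apply Lemma B.1 to $\sqrt{d_i}$, conditionally on $\bar x_i$, with $v=\sqrt\omega$. Here $\mathcal V^2\le\sum_lW_{il}^2/d_i\le M$, and the conditional mean is at most $\sqrt\rho$. By (4), $\max_id_i\le2\rho$ with probability at least $1-2N^{-9}$.

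Now consider any conditional application of Lemma B.1 in which $\mathcal V^2\le M\max_id_i$. Take $v=\sqrt{2\omega\rho}\ge\omega$. Since $\mathcal V\le\sqrt NM$,

$$\mathbb E[\mathcal V;\mathcal V>v]\le\sqrt N\,\omega\,(N^{-18}+2N^{-9}).$$

Thus, in each such application,

$$\text{the deviation is at most }C\rho\sqrt\eta\text{ with probability at least }1-N^{-7}. \tag{6}$$

In particular, (6) bounds $|d_i-D_N(\bar x_i)|$.

**Blocks.** Partition the indices into $B=\lceil\eta^{-1/4}\rceil$ blocks of size at most $\lceil N/B\rceil$. Let $W^*_{ij}$ be the conditional expectation of $W_{ij}$ given the samples in the blocks of $i$ and $j$.

Fix a union $J$ of one or two blocks and condition on its samples. Deleting $l\notin J$ increases the submatrix $W_{JJ}$ by a nonnegative symmetric matrix $A_l$, whose off-diagonal entries are

$$(A_l)_{ij}=\int\frac{p_ip_jp_l}{S(S-p_l)}.$$

Row $i$ of $A_l$ sums to at most $W_{il}$. Hence row $i$ of $\sum_lA_l^2$ sums to at most $Md_i$. By the Schur test, (6) applies to $W_{JJ}$. It also applies to the sum of any row of $W_{JJ}$ over one block.

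There are at most $3N^2$ applications in total. When all succeed, summing over blocks gives

$$\|W-W^*\|\le C\rho\eta^{1/4},\qquad\sum_jW^*_{ij}\ge D_N(\bar x_i)-C\rho\eta^{1/4}. \tag{7}$$

**Domination.** Let $n=N-2\lceil N/B\rceil$ and $K=N\min(w_n,2\omega)$. Deleting the other members of the blocks of $i$ and $j$ shows that $W^*_{ij}\le w_n(\bar x_i,\bar x_j)$. Jensen's inequality gives $\mathbb E(W^*_{ij}-\omega)_+\le\omega N^{-20}$. Therefore $W^*\le\hat K$ entrywise with probability at least $1-N^{-18}$.

By Lemma 4.1,

$$\int K(\bar x,\cdot)\,d\mu\le\frac N{n-1}D_n(\bar x)\le(1+C/B)\,D_N(\bar x). \tag{8}$$

Given $\bar x_i$, row $i$ of $\hat K$ has independent entries in $[0,2\omega]$. By Bernstein's inequality, with probability at least $1-N^{-9}$, every row sum is at most $D_N(\bar x_i)+C\rho\eta^{1/4}$. Together with (7), this shows that $\hat K-W^*$ is nonnegative with row sums at most $C\rho\eta^{1/4}$. The Schur test, (7) and the degree estimate give the second claim.

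Finally, $K^\circ\le\min(K,K_N)$. By (5) and (8), both $K-K^\circ$ and $K_N-K^\circ$ have row integrals at most $C\rho\eta^{1/4}$. This gives the first claim. ∎

### B.3 Sampling the pairwise kernel

**Lemma B.3.** *For the kernel of Lemma B.2, with probability at least $1-N^{-4}$,*

$$\lambda_{k+1}(\hat D-\hat K)\ge\lambda_{k+1}(D_N-K)-C\rho\eta^{1/5},$$

*where $\lambda_{k+1}(\cdot)$ denotes the $(k+1)$-st min–max value.*

*Proof.* Divide $D_N,K,\omega$ by $\rho$, and set $\tau=\eta^{1/5}$. Then $\omega\ell\le\tau^5$ and $\int K(\bar x,\cdot)^2d\mu\le4N\omega$.

Let $\psi$ be the vector of orthonormal eigenfunctions of $K$ whose eigenvalues exceed $\tau$ in absolute value. Let $\Theta$ be the diagonal matrix of those eigenvalues. Write $K=K_1+K_2$, where $K_1(\bar x,\bar x')=\psi(\bar x)^\top\Theta\psi(\bar x')$, so that $\|K_2\|\le\tau$. Bessel's inequality gives, almost everywhere,

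$$|\psi|^2\le\frac{4N\omega}{\tau^2},\qquad|K_1|\le\frac{4N\omega}\tau,\qquad|K_2|\le\frac{6N\omega}\tau,\qquad\int K_2(\bar x,\cdot)^2d\mu\le4N\omega.$$

The bound on $K_1$ also holds on the diagonal.

**The remainder $K_2$.** Fix $J\subset[N]$. Apply (3) to the vectors $K_2(\cdot,\bar x_j)/\sqrt N$, $j\notin J$, with $R=4\omega$ and $b=\tau^2$. Except with probability $N^{-10}$, their Gram matrix has norm at most $C\tau^2$.

Given these samples, the rows $Y_i=(K_2(\bar x_i,\bar x_j)/N)_{j\notin J}$, $i\in J$, are i.i.d., and $N\mathbb EY_iY_i^\top$ is that Gram matrix. Given $\bar x_i$ instead, $|Y_i|^2$ is a sum of independent terms bounded by $36\omega/\ell$, with total mean at most $4\omega$. So all $|Y_i|^2\le C\omega$, except with probability $N^{-10}$.

Apply (3) conditionally to $Y_i\mathbf 1\{|Y_i|^2\le C\omega\}$. It follows that the $J\times J^c$ block of $\hat K_2$ has norm at most $C\tau$, except with probability $3N^{-10}$. Its norm is always at most $N\tau$.

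The matrix $\hat K_2$ is four times the average of these blocks, padded with zeros, over all $J$. Hence $\mathbb E(\|\hat K_2\|-4C\tau)_+\le12N^{-9}\tau$. After enlarging $C$, we get $\|\hat K_2\|\le C\tau$ except with probability $12N^{-9}$.

**The finite-rank part $K_1$.** Let $\lambda=\lambda_{k+1}(D_N-K)$, which lies in $[-2,\operatorname{ess\,inf}D_N]$. Put

$$h=D_N-\lambda+\tau\in[\tau,4],\qquad\Sigma=\mathbb E[\psi\psi^\top/h]\succeq\tfrac14\mathrm{Id}.$$

Since $h-K_1\succeq D_N-K-\lambda$, the form $h-K_1$ is not negative definite on any $(k+1)$-dimensional space. Its value on the function $\psi^\top\Sigma^{-1}b/h$ is $b^\top(\Sigma^{-1}-\Theta)b$. Therefore

$$b^\top\Theta b\le b^\top\Sigma^{-1}b\quad\text{on a subspace of codimension at most }k. \tag{9}$$

Apply (3) to $Y_i'=\Sigma^{-1/2}\psi(\bar x_i)/\sqrt{Nh(\bar x_i)}$, whose squared norms are at most $16\omega/\tau^3$. Except with probability $N^{-10}$, $\|\sum_iY_i'Y_i'^\top\|\le1+C\tau$. For $u\in\mathbb R^N$ and $b=N^{-1/2}\sum_iu_i\psi(\bar x_i)$, this yields

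$$b^\top\Sigma^{-1}b=\Big|\sum_i\sqrt{h(\bar x_i)}\,u_iY_i'\Big|^2\le(1+C\tau)\sum_ih(\bar x_i)u_i^2.$$

Also $u^\top\hat K_1u\le b^\top\Theta b+(4\omega/\tau)|u|^2$. Combining these bounds with (9) and the bound on $\hat K_2$ gives

$$u^\top(\hat D-\hat K)u\ge(\lambda-C\tau)|u|^2$$

on a subspace of codimension at most $k$. The min–max principle proves the lemma. ∎

Theorem 4.3 follows from Lemmas B.2 and B.3, because min–max values are 1-Lipschitz in operator norm.

## C Proof of Theorem 4.4

The hypothesis forces $\eta$ to be small, so (4) and (5) apply. Write $\phi=(\phi_1,\dots,\phi_k)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$.

**Bounded eigenfunctions.** We have $(D_N-\lambda_a)\phi_a=K_N\phi_a$ and $D_N-\lambda_a\ge\gamma$. Bessel's inequality for $K^\circ(\bar x,\cdot)$ gives

$$\gamma|\phi|\le\sqrt{2N\omega\rho}+(K_N-K^\circ)|\phi|.$$

The last operator preserves positivity and, by (5), has norm at most $\gamma/2$ on both $L^2$ and $L^\infty$. Iteration gives $|\phi|^2\le8N\omega\rho/\gamma^2\le N$ almost everywhere. Let $X$ be the matrix with rows $\phi(\bar x_i)^\top/\sqrt N$. Then

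$$\mathbb E\|X^\top X-\mathrm{Id}\|_F^2\le\frac{\mathbb E|\phi|^4}N\le\frac{8k\omega\rho}{\gamma^2}. \tag{10}$$

**Small residuals.** Let $\bar\phi=\sum_jp_j\phi(\bar x_j)/S$, and let $\bar\phi_{-l}$ be the same posterior mean with sample $l$ deleted. Row $i$ of $\sqrt N\hat LX$ is $\phi(\bar x_i)-\int p_i\bar\phi$. Its conditional mean given $\bar x_i$ is $L_N\phi(\bar x_i)=\Lambda\phi(\bar x_i)$.

Deleting $l\ne i$ changes this row by

$$\Delta_{il}=\int\frac{p_ip_l}S\big(\phi(\bar x_l)-\bar\phi_{-l}\big).$$

Cauchy–Schwarz and then Jensen's inequality give

$$\sum_{i\ne l}|\Delta_{il}|^2\le M\int\frac{p_l(S-p_l)}S\big|\phi(\bar x_l)-\bar\phi_{-l}\big|^2\le M\sum_jW_{lj}\big|\phi(\bar x_l)-\phi(\bar x_j)\big|^2.$$

The quantity $\sum_{l,j}W_{lj}|\phi(\bar x_l)-\phi(\bar x_j)|^2$ has mean $2N\sum_a\lambda_a\le2Nk\rho$, and it never exceeds $4N^3M$. Apply Efron–Stein to each row and split according to whether $M\le\omega$. By (4), the residual $E=\hat LX-X\Lambda$ satisfies

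$$\mathbb E\|E\|_F^2\le2k\omega\rho+4N^2\,\mathbb E[M^2;M>\omega]\le3k\omega\rho. \tag{11}$$

**Matching the subspaces.** By Theorem 4.3, $\hat\lambda_{k+1}\ge\lambda_k+\gamma/2$ except with probability $N^{-3}$. On this event,

$$\|(\mathrm{Id}-UU^\top)X\|_F\le2\|E\|_F/\gamma.$$

The polar decomposition provides $X_0$ with orthonormal columns and $\|X-X_0\|_F\le\|X^\top X-\mathrm{Id}\|_F$. Principal angles provide $Q\in O(k)$ with $\|UQ-X_0\|_F\le\sqrt2\|(\mathrm{Id}-UU^\top)X_0\|_F$. Hence

$$\|UQ-X\|_F\le C\big(\|E\|_F/\gamma+\|X^\top X-\mathrm{Id}\|_F\big).$$

Off this event, the left side is at most $2\sqrt k+\|X^\top X-\mathrm{Id}\|_F$. Since $\omega\rho/\gamma^2\ge1/(2N)$, (10) and (11) give $\mathbb E\|UQ-X\|_F^2\le Ck\omega\rho/\gamma^2$. Finally,

$$\hat TUQ-X(\mathrm{Id}-\Lambda)=\hat T(UQ-X)-E.$$

As $\|\hat T\|=1$ and $\gamma\le1$, the theorem follows from (1). ∎

## D Proofs of Corollary 4.5 and Proposition 4.6

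*Proof of Corollary 4.5.* Let $Y$ be the one-hot label matrix. Then $\mathbb E\operatorname{tr}(Y^\top\hat LY)=N\alpha_N$. The orthogonal complement of the column space of $\hat TU$ is invariant under $\hat L$, and $\hat L\succeq\hat\lambda_{k+1}$ there. So the least-squares fit of $Y$ has squared error at most $\operatorname{tr}(Y^\top\hat LY)/\hat\lambda_{k+1}$. Each misclassified row contributes at least $\frac12$. By Theorem 4.3, $\hat\lambda_{k+1}\ge\lambda_{k+1}/2$ except with probability $N^{-3}$. ∎

*Proof of Proposition 4.6.* A sample has a uniform class in $\{\pm1\}$ and $q=\lfloor N\ell/5\rfloor$ conditionally independent tokens $t_1,\dots,t_q$. Each token consists of a sign, equal to the class with probability $\frac34$, and an independent uniform index in $[N^2]$. A view reveals one uniformly chosen position and its token.

Let $H$ count the positions at which two samples have equal tokens. The population kernel is $2N^2H/q$, while

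$$w_N=\frac{hH}q,\qquad h=\mathbb E\,\frac1{2+\operatorname{Bin}(N-2,1/(2N^2))}\in[\tfrac13,\tfrac12].$$

Thus $L_N=\rho L_\infty$, with $\rho=(N-1)h/(2N^2)$.

The operator $T=q^{-1}\sum_a\mathbb E[\,\cdot\mid t_a]$ has eigenvalue $1$ on constants and $(q+3)/(4q)$ on the sum of the signs. Differences of signs have eigenvalue $3/(4q)$. Single-token functions with mean zero given the sign have eigenvalue $1/q$. These functions span the range of $T$, so $\gamma\ge\rho/8$.

Given $\bar x_1$, the count $H$ is stochastically dominated by $\operatorname{Bin}(q,N^{-2})$, and $W_{12}\le H/q$. For large $N$, Assumption 4.2 therefore holds with $\omega=50/q\le C\rho/\ell$.

Call a sample isolated if it shares no view with another. This has probability at least $(1-\ell/(5N))^N\ge N^{-1/4}$. Deleting a sample changes the number of isolated samples by at most one plus its number of neighbors, which is dominated by $\operatorname{Bin}(N,\ell/(5N))$. By Efron–Stein, the number of isolated samples has variance $O(N\ell^2)$, while its mean is at least $N^{3/4}$.

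With probability $1-o(1)$, there are thus two isolated samples. Their indicators have eigenvalue one under $\hat T$ and form a valid $U$. ∎

## E Proofs of Theorem 5.1 and Corollary 5.2

Constants in this appendix may depend on the content model and on $\sigma$. We use the bounds $\mathbb P(\langle u,u'\rangle>t)\le e^{-mt^2/2}$ and $\mathbb Ee^{t\langle u,u'\rangle}\le e^{t^2/(2m)}$, for $t\ge0$, a unit vector $u$ and a uniform unit vector $u'$.

The nuisance contributes $\beta^2/2-\mathrm{KL}(\beta u+\xi\,\|\,\xi)$ to $I$. This divergence is at most $\log\mathbb Ee^{\beta^2\langle u,u'\rangle}=o(1)$, which confirms that $I=\beta^2/2+O(1)$.

### E.1 Reduction to independent energies

Put $\chi=\langle u_1,u_2\rangle$. Then

$$W_{12}\le\tfrac12\int\sqrt{p_1p_2}\le\tfrac12e^{-\beta^2(1-\chi)/4}.$$

Given $u_1$, the event $|\chi|>\beta^{-3}$ has probability at most $2e^{-\beta^3/2}$. Since $\log N=O(\beta^2)$, Assumption 4.2 holds with $\omega=e^{-\beta^2/4}$ for large $\beta$.

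For a standard Gaussian $v\in\mathbb R^m$,

$$W_{12}=e^{-\beta^2/2}\,\mathbb E_v\int\frac{q_1q_2}{\sum_lq_l}\,dy,\qquad q_l=V_{z_l}(y)\,e^{\beta\langle u_l,v\rangle}.$$

Fix $u_1,u_2$ with $|\chi|\le\beta^{-3}$. For $l\ge3$, write $u_l=v_l/|v_l|$ with $v_l$ standard Gaussian. There are i.i.d. standard normals $G_l$ such that

$$\langle u_1,v\rangle=G_1,\qquad\langle u_2,v\rangle=\chi G_1+\sqrt{1-\chi^2}\,G_2,\qquad\langle u_l,v\rangle=G_l\frac{|v|}{|v_l|}\quad(l\ge3).$$

Outside an event of probability $e^{-c\beta^3}$, all $|G_l|\le\beta^{3/2}$ and all ratios $|v|/|v_l|$ are within $\beta^{-3}$ of one. Replacing each $\langle u_l,v\rangle$ by $G_l$ then changes the integrand by a factor $e^{O(\beta^{-1/2})}$. Both versions of the $y$-integral are at most $e^{\beta G_1}$, so Cauchy–Schwarz controls the exceptional event.

Hence, uniformly over these pairs, $w_N=(1+o(1))\,w(z,z')+O(e^{-c\beta^3})$, where

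$$w(z,z')=e^{-\beta^2/2}\int J(y)\,dy,\qquad J(y)=\mathbb E\,\frac{V_zV_{z'}e^{\beta(G_1+G_2)}}{\sum_lV_{z_l}e^{\beta G_l}},$$

with $z_1=z$ and $z_2=z'$. We next find a scale $a_\beta\ge e^{-O(\beta^2)}$ such that

$$(N-1)\,w(z,z')/a_\beta\to\mathsf K_s(z,z'). \tag{12}$$

### E.2 The three regimes

Let $\mathsf G$ be an independent Gumbel variable with distribution function $\exp(-e^{-t})$. Let $f$ and $\bar F$ be the density and upper tail of $\beta G_1+\mathsf G$. The function $f$ is log-concave, being a convolution of log-concave densities.

Fix $y$ with $V_zV_{z'}>0$, since otherwise $J=0$. Put $h_z=\log V_z(y)$. The identity $1/S=\int e^{-t}\exp(-Se^{-t})\,dt$ gives

$$J=\int e^tf(t-h_z)f(t-h_{z'})\Big(1-\sum_{z''}\pi_{z''}\bar F(t-h_{z''})\Big)^{N-2}dt. \tag{13}$$

For $r=t/\beta^2$ in a compact subset of $(0,1)$, dominated convergence gives, uniformly,

$$f(t)=\frac{e^{-t^2/(2\beta^2)}}{\sqrt{2\pi}\,\beta}\,\mathbb Ee^{r\mathsf G-\mathsf G^2/(2\beta^2)}\sim\frac{e^{-t^2/(2\beta^2)}}{\sqrt{2\pi}\,\beta}\,\Gamma(1-r). \tag{14}$$

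Thus $f(t+h)/f(t)\sim e^{-rh}$ for fixed $h$. Log-concavity then gives $(\log f)'(t)=-r+o(1)$ and $\bar F(t)\sim f(t)/r$.

**Case $\sigma<\frac12$.** Let $b_\beta=\int e^tf(t)^2dt$. The integrand is log-concave, and its logarithm divided by $\beta^2$ tends to $r-r^2$ locally uniformly on $(0,1)$. Its mass therefore concentrates on $|r-\frac12|\le\delta$, for every $\delta>0$.

Take $\delta<\frac12-\sigma$. On this window $N\bar F\to0$, so the last factor in (13) tends to one. By Cauchy–Schwarz, the complement contributes $o(b_\beta)$. Letting $\delta\to0$ yields

$$J/b_\beta\to\sqrt{V_zV_{z'}}.$$

Set $a_\beta=Ne^{-\beta^2/2}b_\beta$. Then $\beta^{-2}\log a_\beta\to\sigma^2/2-1/4<0$. Using (14) on $|t-\beta^2/2|\le\beta$ also gives $a_\beta\ge cN\omega/\beta$.

**Case $\frac12<\sigma<1$.** Define $t_0$ by $N\bar F(t_0)=1$, so that $t_0/\beta^2\to\sigma=s$. For fixed $x$,

$$Nf(t_0+x)\to se^{-sx},\qquad N\bar F(t_0+x)\to e^{-sx}.$$

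Substituting $t=t_0+x$ in (13) gives

$$N^2e^{-t_0}J\to s^2(V_zV_{z'})^s\int e^{(1-2s)x}\exp(-Z_se^{-sx})\,dx=s\,\Gamma(2-1/s)\,(V_zV_{z'})^sZ_s^{1/s-2}.$$

To justify the limit, note that log-concavity gives $Nf(t_0+x)\le Ce^{-s_\beta x}$ for all $x$, with $s_\beta\to s$. Consider three ranges, with constants that may depend on the fixed $y$.

- For $x\ge0$, this is an integrable bound on the rescaled integrand, because $s>\frac12$.
- For $\beta^2/3\le t\le t_0$, the hazard $f/\bar F$ at $t-h_z$ is at least $\frac14$ for large $\beta$. So $N\bar F(t-h_z)\ge ce^{|x|/4}$, and the rescaled integrand is at most $Ce^{2|x|}\exp(-ce^{|x|/4})$.
- For $t<\beta^2/3$, the last factor in (13) is at most $\exp(-e^{c\beta^2})$. Since $f\le1$, this range is negligible.

Set $a_\beta=s\Gamma(2-1/s)\,e^{t_0-\beta^2/2}/N$. Then $\beta^{-2}\log a_\beta\to-(1-s)^2/2\in(-\frac18,0)$.

**Integration over $y$.** In both cases, let $z^*$ maximize $V_{z^*}(y)$. The fraction defining $J$ increases if we raise the coefficients of samples 1 and 2 to $V_{z^*}(y)$. It increases again if we remove all other samples whose content is not $z^*$. Hence $J(y)$ is at most $V_{z^*}(y)$ times one of finitely many fixed instances of (13). Each instance is bounded after normalization, by the limits just proved. Since $\max_zV_z$ is integrable, dominated convergence proves (12).

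**Case $\sigma>1$.** Set $a_\beta=1$. A Gaussian change of measure gives

$$w(z,z')=\int V_zV_{z'}\,\mathbb E\Big[\Big(\sum_lV_{z_l}e^{\beta G_l-\beta^2/2}\Big)^{-1}\Big]dy,$$

where now $G_1,G_2$ have mean $\beta$. Their terms are $o(N)$ in probability. Truncate the other terms at $G_l\le\beta+\sqrt\beta$. This removes $o(1)$ of their mean and bounds each by $o(N)$. By Markov's and Chebyshev's inequalities, the sum divided by $N$ tends to $Z_1(y)$ in probability.

Fatou's lemma gives $\liminf(N-1)w(z,z')\ge\mathsf K_1(z,z')$. On the other hand, exchangeability gives

$$\sum_{z'}\pi_{z'}(N-1)w(z,z')\le1=\sum_{z'}\pi_{z'}\mathsf K_1(z,z').$$

Together these prove (12).

### E.3 Completing the proofs

Let $\mathsf L$ act as $\mathsf L_s$ on functions of $z$, and as multiplication by $\mathsf D_s(z)$ on their orthogonal complement in $L^2(\mu)$. Section E.1, (12) and the Schur test give

$$\|L_N/a_\beta-\mathsf L\|\to0,\qquad\|D_N/a_\beta-\mathsf D_s\|_\infty\to0. \tag{15}$$

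The gap hypothesis now implies $\gamma\asymp\rho\asymp a_\beta$. The estimates on $a_\beta$ give the claimed bound on $\rho$ when $\sigma<1$.

If $\sigma<\frac12$, then $\eta\le C\beta\ell^3/N\le C\ell^3/\sqrt N\to0$. If $\sigma>\frac12$, then $\eta\le e^{-c\beta^2}$. In either case, Theorem 4.4 applies and its error bound tends to zero.

By (15), the spectral projections onto the first $k$ components converge. So there are orthogonal matrices $Q_\beta$ with $Q_\beta\phi\to\varphi$ in $L^2(\mu)$. Then $Q_\beta\Psi_N=(\mathrm{Id}-L_N)Q_\beta\phi$ tends to $\varphi$ when $\sigma<1$, and to $(\mathrm{Id}-\mathsf L_1)\varphi$ when $\sigma>1$. This proves Theorem 5.1. ∎

For Corollary 5.2, the kernels factor over the two bits. The Hellinger overlaps between opposite values are $0.5$ for $a$ and $0.6$ for $b$. The eigenvalues and degrees are therefore:

| | $1$ | $a$ | $b$ | $ab$ | $\mathsf D_s$ |
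|---|---|---|---|---|---|
| $\mathsf L_{1/2}$ | 0 | 0.40 | 0.45 | 0.55 | 0.60 |
| $\mathsf L_1$ | 0 | 0.50 | 0.36 | 0.68 | 1 |

The first row and Theorem 5.1 give the empirical limit $(1,a)$.

The population operator $L_\infty$ acts exactly as $\mathsf L_1$ on functions of $z$. Apply (15) to an auxiliary sample size $N'$ with $\sigma=2$. Since $L_\infty\succeq L_{N'}$, the operator $L_\infty$ is at least $1-o(1)$ on the orthogonal complement. The second row then gives the population limit $(1,0.64\,b)$. ∎
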